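# Many Instruments in Dynamic Panel Threshold Models: Superconsistency and Failure of the Grid Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the number of instruments $k$ affects inference on the threshold in a short dynamic panel of $n$ individuals. We study the two-step first-differenced generalized method of moments (GMM) estimator when $k$ grows at most like a power of $n$ below $2/3$. If the regression has a jump, the instruments add to the criterion an absolute-value penalty centered at the true threshold, even when they are irrelevant. The penalty soft-thresholds the usual bias of order $k/n$. When it dominates the bias, the estimator converges at rate $\sqrt n+k$, so that instruments made of pure noise can make it superconsistent. At a jump, the grid bootstrap of Gong and Seo is consistent if and only if $k^2/n\to0$. It undercovers whenever $k^2/n\to\infty$, and its coverage can tend to zero. At a kink, it remains consistent when $k$ is of order $\sqrt n$. For the model with a jump, we show that a linear tilt of the criterion yields the rate $\sqrt n+k$ under any degree of endogeneity, and that a wild grid bootstrap then has asymptotically exact coverage.

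KEYWORDS: Dynamic Panel Threshold; Many Instruments; Grid Bootstrap; Superconsistency; Endogeneity.

JEL: C12, C23, C24, C26

## 1 Introduction

Dynamic panel threshold models are commonly estimated by the GMM procedure of Seo and Shin (2016), which builds on Arellano and Bond (1991). When the regression function jumps, the estimator of the threshold is $\sqrt n$-consistent and asymptotically normal. Gong and Seo (2026) showed that the rate drops to $n^{1/4}$ at a kink, and they justified a grid bootstrap confidence set in both cases.

Both papers hold the number of moment conditions $k$ fixed. Dynamic panels, however, generate instruments quickly (Roodman, 2009). The simulations of Gong and Seo use $k=24$, while $\sqrt n$ lies between 20 and 40. Their Table 2 has a feature that is hard to reconcile with $\sqrt n$ asymptotics. With a unit jump and $n=400$, a threshold misplaced by 0.25 is rejected with frequency 0.281. Doubling the misplacement raises this to 0.581, but quadrupling $n$ raises it only to 0.351. This leads us to ask whether the number of instruments, apart from their relevance, carries information about the threshold.

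We first show that it does. Moving the threshold by $h$ misclassifies a fraction of order $|h|$ of the observations. This changes the variance of every sample moment, whether or not it changes the mean. The profiled criterion therefore has the drift

$$na^2h^2+k\,b\,h+k\,c\,|h| .$$

The first term is the usual identifying signal, and the second produces the familiar many-instrument bias. The third has no counterpart in smooth models. It acts as a lasso penalty centered at the true threshold. If $|b|<c$, the estimator converges at rate $\sqrt n+k$. If $|b|>c$ and $k^2/n\to\infty$, a bias of order $k/n$ survives. The limit distributions form a family that connects the normal law of Seo and Shin (2016) to the law that Hansen (2000) obtained for least squares with a shrinking jump.

We then study the grid bootstrap. It counts the penalty twice, and its residuals add a further random penalty. It is consequently inconsistent at a jump unless $k^2/n\to0$. At a kink it remains consistent for $k$ of order $\sqrt n$. The case that is regular for fixed $k$ is thus the first to cause trouble.

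Finally, we propose to estimate and remove the term $kbh$ while keeping $kc|h|$. At a jump, the resulting estimator has rate $\sqrt n+k$ for every $b$. A wild grid bootstrap gives exact asymptotic coverage throughout our range of $k$. The fixed critical value 7.38 is also valid at the 5% level.

Our analysis draws on the literature on many moments. Han and Phillips (2006) observed that the variability of the moments enters the limiting GMM criterion and can contribute to identification. The coefficient $b$ corresponds to the bias terms of Newey and Smith (2004); see also Newey and Windmeijer (2009). Wang and Kaffo (2016) showed that standard bootstraps misrepresent instrument strength in linear models with many instruments, which is analogous to our double counting. A Brownian term also appears in nonsmooth GMM under misspecification (Hong and Li, 2024), where it slows convergence.

In the threshold literature, Yu (2013) and Yu, Liao and Phillips (2024) show that endogeneity can make estimators of the least squares type inconsistent. The latter paper finds that this depends on the size of the endogeneity relative to the jump, as does our condition $|b|<c$. Yu and Phillips (2018) attain rate $n$ by kernel methods, so we make no claim of rate optimality. Karavias and Sarafidis (2026) correct the within least squares criterion when the threshold variable is strictly exogenous. To our knowledge, the GMM threshold estimator and its bootstrap have not been studied with a growing number of instruments.

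Section 2 describes the model. Section 3 gives the limit theory, Section 4 treats the bootstrap, and Section 5 concludes. All proofs are in the Appendices.

## 2 Dynamic Panel Threshold Model

For $1\le i\le n$ and $1\le t\le T$, let

$$y_{it}=x_{it}'\beta+(1,x_{it}')\delta\,1\{q_{it}>\gamma\}+\eta_i+\epsilon_{it}.$$

The vector $x_{it}\in\mathbb R^p$ contains $y_{it-1}$, and its last element is $q_{it}$, which may be endogenous. Write $\delta=(\delta_1,\delta_2',\delta_3)'$, where $\delta_1$ multiplies the constant and $\delta_3$ multiplies $q_{it}$. Let $\alpha=(\beta',\delta')'$ and $\theta=(\alpha',\gamma)'\in\Theta=A\times\Gamma$, with true value $\theta_0$. The model is *continuous*, or has a kink, if $\delta_{20}=0$ and $\delta_{10}+\delta_{30}\gamma_0=0$. Otherwise it is *discontinuous*, or has a jump.

Let $e_i(\theta)$ stack the first-differenced residuals for $t=t_0,\dots,T$, and let $Z_i$ be the block-diagonal instrument matrix with $k$ rows. Its column for period $t$ is $Z_{it}$, and we set $Z_{it}=0$ for $t\notin[t_0,T]$. Define

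$$g_i(\theta)=Z_ie_i(\theta),\quad g_i=g_i(\theta_0),\quad g_0(\theta)=Eg_i(\theta),\quad \bar g_n(\theta)=\frac1n\sum_ig_i(\theta),\quad\Omega=Eg_ig_i'.$$

The first-step estimator $\hat\theta_{(1)}$ minimizes $\|\bar g_n(\theta)\|^2$. The weight matrix $W_n$ is the inverse of the sample covariance matrix of $g_i(\hat\theta_{(1)})$. The estimator $\hat\theta=(\hat\alpha',\hat\gamma)'$ minimizes $\hat Q_n(\theta)=\bar g_n(\theta)'W_n\bar g_n(\theta)$. With $\hat\alpha(\gamma)$ the minimizer for given $\gamma$, the profiled criterion and the distance statistic are

$$S_n(\gamma)=n\hat Q_n(\hat\alpha(\gamma),\gamma),\qquad\mathcal D_n(\gamma)=S_n(\gamma)-S_n(\hat\gamma).$$

Three constants govern the results. Let $M_i(\gamma)=\partial g_i(\theta)/\partial\alpha'$ and $M_0=EM_i(\gamma_0)$. For $t=t_0-1,\dots,T$, put

$$J_{it}=\begin{cases}(Z_{it}-Z_{it+1})(1,x_{it}')\delta_0&\text{if the model is discontinuous,}\\(Z_{it}-Z_{it+1})\,\delta_{30}/2&\text{if it is continuous.}\end{cases}$$

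Let $f_t$ be the density of $q_{it}$, and write $\mathcal E[Y_{it}]=\sum_tf_t(\gamma_0)E[Y_{it}\mid q_{it}=\gamma_0]$. Then $G=\mathcal E[J_{it}]$ is the derivative of $g_0$ in $\gamma$ at a jump, and half the second derivative at a kink. Set $\Pi=(M_0'\Omega^{-1}M_0)^{-1}M_0'\Omega^{-1}G$ and $G_\perp=G-M_0\Pi$. Define

$$a_n=(G_\perp'\Omega^{-1}G_\perp)^{1/2},\qquad c_n=\frac1k\,\mathcal E[J_{it}'\Omega^{-1}J_{it}],$$

$$b_n=\frac2k\Big\{\mathcal E[g_i'\Omega^{-1}J_{it}]-E[g_i'\Omega^{-1}M_i(\gamma_0)]\Pi-E[(g_i'\Omega^{-1}g_i)(g_i'\Omega^{-1}G_\perp)]\Big\}.\tag{1}$$

The constant $a_n$ measures how well the moments identify the threshold. The constant $c_n$ is a squared jump-to-noise ratio per instrument, and it does not require relevance. The three terms of $b_n$ come from endogeneity at the threshold, from the bias of $\hat\alpha$, and from estimating the weight matrix.

## 3 Asymptotic theory

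We hold $T$ and $\theta_0$ fixed and let $k$ depend on $n$. For each $n$, the data are i.i.d. across $i$. Matrix norms are operator norms, and the constant $C$ does not depend on $n$.

**Assumption G.** $\Theta$ is compact, $\Gamma$ is an interval, and $\theta_0$ is an interior point. Moreover, $Eg_i=0$, the eigenvalues of $\Omega$ lie in $[1/C,C]$, $\|x_{it}\|+|\Delta\epsilon_{it}|\le C$, and $\|Z_i\|^2\le Ck$.

**Assumption D.** Each $q_{it}$, and each pair $(q_{is},q_{it})$ with $s\ne t$, has a density bounded by $C$. Also $\|E[Z_iZ_i'\mid q_{it}]\|\le C$. The map $q\mapsto f_t(q)E[Y_{it}\mid q_{it}=q]$ is $C$-Lipschitz on $\Gamma$ when $Y_{it}$ is $J_{it}$, $k^{-1}g_i'\Omega^{-1}J_{it}$, or $k^{-1}J_{it}'\Omega^{-1}J_{it}$.

**Assumption L.** Let $\operatorname{dist}(\theta)=\|\alpha-\alpha_0\|+|\gamma-\gamma_0|^j$, where $j=1$ at a jump and $j=2$ at a kink. Then $\|g_0(\theta)\|\ge\operatorname{dist}(\theta)/C$ on $\Theta$. At a jump, $c_n\ge1/C$.

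**Assumption M.** $k=O(n^\varsigma)$ for some $\varsigma<2/3$. With $r_n=\sqrt n+k$ and $\lambda_n=k/r_n$, we have $(\lambda_n,a_n,b_n,c_n)\to(\lambda,a,b,c)$.

Assumption L is a quantitative form of the usual identification and rank conditions. It bounds the singular values of $(M_0,G)$ away from zero, so $a>0$. The four sequences in Assumption M are bounded, so they always converge along subsequences. The value $\lambda=0$ means $k^2/n\to0$, and $\lambda=1$ means $k^2/n\to\infty$.

### 3.1 Discontinuous model

Let $V$ be standard normal, and let $B$ be an independent two-sided Brownian motion. We write its covariance as $u\sqcap u'=\min(|u|,|u'|)1\{uu'>0\}$. Define

$$\mathbb S(u)=(1-\lambda)^2a^2u^2+2(1-\lambda)aVu+\lambda(c|u|+bu)+2\sqrt{\lambda c}\,B(u),$$

$$F_\mu(x)=\big(1-e^{-(1+\mu)x/2}\big)\big(1-e^{-(1-\mu)x/2}\big),\qquad|\mu|<1,\ x\ge0.$$

**Theorem 1.** *Suppose that the model is discontinuous and Assumptions G, D, L and M hold.*

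*(i) If $\lambda<1$ or $|b|<c$, then*

$$\big(r_n(\hat\gamma-\gamma_0),\,\mathcal D_n(\gamma_0)\big)\xrightarrow{d}(U,\mathcal D):=\big(\arg\min\mathbb S,\,-\min\mathbb S\big).$$

*When $\lambda=1$, the distribution function of $\mathcal D$ is $F_{b/c}$.*

*(ii) If $\lambda=1$, then*

$$\frac nk(\hat\gamma-\gamma_0)\xrightarrow{p}-\operatorname{sgn}(b)\,\frac{(|b|-c)_+}{2a^2}.$$

*If in addition $|b|\ge c$, then $\mathcal D_n(\gamma_0)\xrightarrow{p}\infty$.*

For $\lambda=0$ we recover the normal and $\chi^2_1$ limits of the fixed-$k$ theory. For $\lambda=1$ and $|b|<c$, the rate is $k$ and the limit does not involve $a$. The precision of $\hat\gamma$ then comes from the number of instruments. If also $b=0$, the limit of the distance statistic is Hansen's (2000) law $(1-e^{-x/2})^2$, although the jump is fixed and the errors may be heteroskedastic.

Part (ii) is the soft-thresholding rule. Replacing $g_i$ by $\sigma g_i$ in the definitions divides $b_n$ by $\sigma$ and $c_n$ by $\sigma^2$. Thus $|b|<c$ says that the jump is large relative to the noise. The next example, verified in Appendix A.4, shows that every value of $b/c$ occurs.

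**Example.** Let $T=t_0=2$, $x_{it}=(y_{it-1},q_{it})'$, $\Gamma=[-1/2,1/2]$, and

$$y_{it}=y_{it-1}/2+1\{q_{it}>0\}+\eta_i+\epsilon_{it}.$$

Fix $\mu\in\mathbb R$. Let $y_{i0}$, $\eta_i$, $q_{i1}$, $q_{i2}$, $\epsilon_{i2}$ and $\epsilon_{i1}-\mu\cos(2\pi q_{i1})$ be independent and uniform on $[-1,1]$. Use the eleven instruments $y_{i0}$, $L_j(q_{i2})$ and $y_{i0}L_j(q_{i2})$, $1\le j\le5$, where $L_j$ is the Legendre polynomial of degree $j$. Append $k-11$ independent random signs. Then Assumptions G, D and L hold, and $b_n/c_n\to\mu$ as $k\to\infty$.

With the eleven instruments alone, the error of $\hat\gamma$ has order $n^{-0.5}$. Appending $n^{0.6}$ random signs changes it to $n^{-0.6}$ if $|\mu|<1$, and to $n^{-0.4}$ if $|\mu|>1$.

### 3.2 Continuous model

**Theorem 2.** *Suppose that the model is continuous, Assumptions G, D, L and M hold, and $\lambda<1$. Then*

$$\mathcal D_n(\gamma_0)\xrightarrow{d}\Big(V-\frac{\lambda b}{2(1-\lambda)a}\Big)_+^2.$$

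At a kink, misclassifying an observation near the threshold barely changes its residual. Hence neither the penalty nor the Brownian term appears. The only change from the censored limit of Gong and Seo (2026) is a shift.

## 4 Bootstrap

We use $P^*$ and $E^*$ for probability and expectation given the data. The bootstraps below impose a hypothesized threshold $\gamma$ through $\theta_0^*=(\hat\alpha(\gamma)',\gamma)'$, and confidence sets are obtained by test inversion as in Hansen (1999).

### 4.1 Grid bootstrap with resampled individuals

Gong and Seo (2026) draw indices $i^*$ with replacement and generate outcomes from $\theta_0^*$ and the unrestricted residuals. Their bootstrap moments are

$$g_i^*(\theta)=g_{i^*}(\theta)-g_{i^*}(\theta_0^*)+g_{i^*}(\hat\theta),\qquad\bar g_n^*(\theta)=\frac1n\sum_ig_i^*(\theta)-\bar g_n(\hat\theta).$$

Both GMM steps are repeated to obtain $\mathcal D_n^*(\gamma)$. The set $CI^{grid}$ collects the $\gamma\in\Gamma$ at which $\mathcal D_n(\gamma)$ does not exceed the conditional $1-\tau$ quantile of $\mathcal D_n^*(\gamma)$.

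Let $(V^*,B^*)$ be an independent copy of $(V,B)$. For $z\in\mathbb R$, put $\mathcal D^*_{[z]}=-\min\mathbb S_z^*$, where

$$\mathbb S^*_z(u)=(1-\lambda)^2a^2u^2+2(1-\lambda)aV^*u+\lambda\{2c|u|+bu+2c\,(u\sqcap z)\}+2\sqrt{2\lambda c}\,B^*(u).$$

**Theorem 3.** *Let Assumptions G, D, L and M hold, and let $\tau\in(0,1)$.*

*(i) In the setting of Theorem 1(i), let $\varphi$ be bounded and continuous, and put $\Phi(z)=E\varphi(\mathcal D^*_{[z]})$. Then*

$$E^*\varphi(\mathcal D_n^*(\gamma_0))=\Phi\big(r_n(\hat\gamma-\gamma_0)\big)+o_p(1).$$

*The bootstrap law converges in probability to the law of $\mathcal D$ if and only if $\lambda=0$.*

*(ii) Suppose that the model is discontinuous and $\lambda=1$, and put $\mu=b/c$. If $|\mu|<1$, then*

$$\limsup_nP(\gamma_0\in CI^{grid})<F_\mu\big(F_{\mu/2}^{-1}(1-\tau)\big)\le1-\tau.$$

*If $|\mu|\ge1$, then $P(\gamma_0\in CI^{grid})\to0$.*

*(iii) In the setting of Theorem 2, the bootstrap law converges in probability to the limit given there.*

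The process $\mathbb S_z^*$ differs from $\mathbb S$ in two ways. First, $c$ is doubled. The sample moments serve as the bootstrap population and already contain one copy of the penalty, and resampling adds another. Second, observations between $\gamma_0$ and $\hat\gamma$ carry the jump in their residuals, which produces the term $u\sqcap z$.

### 4.2 Tilted criterion and wild grid bootstrap

Deleting the own-observation terms of the criterion, as jackknife methods do, would remove the penalty together with the bias. We remove only the bias. Choose a step $\kappa\to0$ with $\liminf n^{1/3}\kappa>0$, and let

$$\hat G_i=\frac{g_i(\hat\alpha,\hat\gamma+\kappa)-g_i(\hat\alpha,\hat\gamma-\kappa)}{2\kappa},\qquad\hat M_i=M_i(\hat\gamma),\qquad\hat g_i=g_i(\hat\theta).$$

Let $\hat G$ and $\hat M$ be the sample means of $\hat G_i$ and $\hat M_i$, and let $\hat\Pi=(\hat M'W_n\hat M)^{-1}\hat M'W_n\hat G$. The sample analogue of (1) is

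$$\hat b=\frac2{nk}\sum_i\Big\{\hat g_i'W_n(\hat G_i-\hat M_i\hat\Pi)-(\hat g_i'W_n\hat g_i)\,\hat g_i'W_n(\hat G-\hat M\hat\Pi)\Big\}.$$

Define the tilted criterion $S_n^\dagger(\gamma)=S_n(\gamma)-k\hat b\gamma$ and the statistic $\mathcal D_n^\dagger(\gamma)=S_n^\dagger(\gamma)-\inf_\Gamma S_n^\dagger$. Let $\hat\gamma^\dagger$ be any point with $\mathcal D_n^\dagger(\hat\gamma^\dagger)\le1/n$.

For critical values we keep the regressors and instruments fixed. Hidalgo, Lee and Seo (2019) use a wild grid bootstrap of this kind for least squares.

**Algorithm 1 (wild grid bootstrap at $\gamma$).**

1. Draw $n$ independent random signs and subtract their mean to obtain $v_1,\dots,v_n$.
2. Form the moment $\bar g_n(\theta)-\bar g_n(\theta_0^*)+n^{-1}\sum_iv_i\hat g_i$.
3. Compute its distance statistic at $\gamma$, using the sample weight $W_n$ and no tilt.
4. Let $\hat x(\gamma)$ be the conditional $1-\tau$ quantile of this statistic.

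The confidence set is

$$CI^\dagger=\big\{\gamma\in\Gamma:\mathcal D_n^\dagger(\gamma)\le\min\{\hat x(\gamma),\,2\log(2/\tau)\}\big\}.$$

**Theorem 4.** *Suppose that the model is discontinuous and Assumptions G, D, L and M hold. For every $\lambda\in[0,1]$ and every $b$:*

*(i) $\hat b\xrightarrow{p}b$, and $(r_n(\hat\gamma^\dagger-\gamma_0),\mathcal D_n^\dagger(\gamma_0))$ has the limit in Theorem 1(i) with $b$ replaced by zero.*

*(ii) $\lim_nP(\mathcal D_n^\dagger(\gamma_0)>x)\le2e^{-x/2}$ for all $x>0$.*

*(iii) $P(\gamma_0\in CI^\dagger)\to1-\tau$, and $\sup_{\gamma\in CI^\dagger}|\gamma-\gamma_0|=O_p(1/r_n)$.*

The procedure does not require knowledge of $\lambda$. By part (ii), the critical value $2\log(2/\tau)$ is valid without any resampling. It is close to the smallest valid constant, because its limiting rejection probability at $\lambda=1$ is $\tau-\tau^2/4$. Table 1 evaluates the formulas in Theorems 1, 3 and 4.

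*Table 1: Limiting coverage of nominal 95% sets at a jump when $k^2/n\to\infty$.*

| $\lvert b\rvert/c$ | 0 | 0.5 | 0.8 | $\ge1$ |
|---|---|---|---|---|
| $\chi^2_1$ critical value | 0.73 | 0.58 | 0.31 | 0 |
| $CI^{grid}$ | < 0.95 | < 0.88 | < 0.64 | 0 |
| $CI^\dagger$ | 0.95 | 0.95 | 0.95 | 0.95 |

## 5 Conclusion

At a jump, the fixed-$k$ theory of the GMM threshold estimator applies only when $k$ is small relative to $\sqrt n$. Beyond that point, the instruments act as a penalty that pulls the estimator toward the true threshold, and resampling individuals misrepresents this penalty. A linear tilt and a wild bootstrap turn it into shorter valid confidence sets.

Our results are pointwise in the size of the jump, and the tilted procedure is justified only for discontinuous models. We have not treated nearly continuous models, unbounded regressors, $k$ of order $n^{2/3}$ or more, or panels in which $k$ grows because $T$ does.

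# Appendices

**Additional notations.** The constant $C$ may change from line to line. We write $\tilde O_p(x)$ for $O_p(x\log^Cn)$ with some fixed $C$, and define $\tilde O$ similarly. For vectors and matrices, these symbols refer to norms. A bar over weights denotes their average over $i$, and $\|y\|_W^2=y'Wy$. Put

$$h=\gamma-\gamma_0,\qquad\rho=r_n/n,\qquad\Lambda=\sqrt n\rho,\qquad\varepsilon_n=\Lambda\sqrt\rho.$$

By Assumption M, $\varepsilon_n$ is at most of the order of a negative power of $n$, so $\tilde O_p(\varepsilon_n)=o_p(1)$. We repeatedly use

$$k\le n\rho,\qquad1\le\Lambda\le2\sqrt k,\qquad\sqrt{k\rho}\le\Lambda,\qquad\sqrt k\,\rho\le\varepsilon_n.$$

## A Proofs for Section 3

### A.1 Preliminaries

Replace $Z_i$ by $\Omega^{-1/2}Z_i$. This leaves the second-step criteria unchanged and turns the first-step weight into a nonrandom matrix with eigenvalues in $[1/C,C]$. We may therefore take $\Omega=I$.

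With $\chi_{it}(h)=1\{q_{it}\le\gamma_0+h\}-1\{q_{it}\le\gamma_0\}$, we have

$$g_i(\theta)=g_i+M_i(\gamma)(\alpha-\alpha_0)+d_i(h).$$

Here $d_i(h)=\sum_tJ_{it}\chi_{it}(h)$ at a jump, and $d_i(h)=\sum_t2(q_{it}-\gamma_0)J_{it}\chi_{it}(h)$ at a kink. By Assumption D, $Ed_i(h)$ equals $Gh+O(h^2)$ in the first case and $Gh^2+O(|h|^3)$ in the second.

The sample moment and the two bootstrap moments at $\gamma_0$ all have the form

$$\bar g(\theta)=\frac1n\sum_i\big[w_i\{g_i(\theta)-g_i(\theta^\circ)\}+v_i\,g_i(\theta^\bullet)\big],$$

with the following choices, where $N_i$ counts how often individual $i$ is resampled.

| Scheme | $w_i$ | $v_i$ | $\theta^\circ$ | $\theta^\bullet$ | $\lim\overline{w^2}$ | $\lim\overline{vw}$ |
|---|---|---|---|---|---|---|
| sample | 1 | 1 | $\theta_0$ | $\theta_0$ | 1 | 1 |
| grid | $N_i$ | $N_i-1$ | $(\hat\alpha(\gamma_0),\gamma_0)$ | $\hat\theta$ | 2 | 1 |
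| wild | 1 | centered sign | $(\hat\alpha(\gamma_0),\gamma_0)$ | $\hat\theta$ | 1 | 0 |

In each scheme, $\hat W$ denotes the second-step weight and $S(\gamma)=n\min_\alpha\|\bar g(\alpha,\gamma)\|^2_{\hat W}$.

The weights are independent of the data, and we condition on them. With probability tending to one, they are bounded by $\log n$ and have bounded empirical fourth moments. Also $\overline{v^2}\to1$ in probability, and the average product of the $v$'s from two different draws, or from a draw and the sample, tends to zero. By a subsequence argument, we may treat the weights as nonrandom arrays with these properties.

Define

$$\nu_v=\frac1{\sqrt n}\sum_iv_ig_i,\qquad\mathbb H_w=\frac1n\sum_iw_ig_ig_i'-I,$$

$$\mathbb M_w(\gamma)=\frac1{\sqrt n}\sum_iw_i\{M_i(\gamma)-EM_i(\gamma)\},\qquad\zeta_w(h)=\frac1{\sqrt n}\sum_iw_i\{d_i(h)-Ed_i(h)\}.$$

Let $\mathbb G_w(\theta)=\mathbb M_w(\gamma)(\alpha-\alpha_0)+\zeta_w(h)$ and $X(\theta)=\sqrt ng_0(\theta)+\mathbb G_w(\theta)$. Note that $\|\nu_v\|=O_p(\sqrt k)$. Since $\bar w=1$ and $\bar v\,g_0(\theta^\bullet)=0$,

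$$\sqrt n\,\bar g(\theta)=\nu_v+\mathbb G_v(\theta^\bullet)+X(\theta)-X(\theta^\circ).\tag{A.1}$$

Lemma C.2 shows that all the estimators satisfy $\operatorname{dist}=\tilde O_p(\rho)$. Fix $s_n=\rho\log^{C_0}n$, with $C_0\ge1$ larger than the exponents implicit in that lemma. The following proposition is proved in Appendix C.

**Proposition 1.** *Suppose that the model is discontinuous. Let $\mathbb S_n(u)=S(\gamma_0+u/r_n)-S(\gamma_0)$ and $u^\bullet=r_n(\gamma^\bullet-\gamma_0)$. In each scheme, uniformly over $|u|\le r_ns_n$,*

$$\begin{aligned}\mathbb S_n(u)={}&(1-\lambda_n)^2a_n^2u^2+2(1-\lambda_n)a_nV_nu+2B_n(u)\\&+\lambda_n\big[\overline{w^2}\,c_n|u|+\overline{vw}\,\{b_nu+2c_n(u\sqcap u^\bullet)\}\big]\\&+o_p(1)\{1+(1-\lambda_n)^2u^2+|u|\}.\end{aligned}\tag{A.2}$$

*Here $(V_n,B_n)$ converges weakly, uniformly on compact sets, to $\big(V,(\lambda c\lim\overline{w^2})^{1/2}B\big)$. The convergence holds jointly for the sample and two independent bootstrap draws, with independent limits. For $K\ge1$ and $\epsilon>0$,*

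$$P\Big(\sup_{K\le|u|\le r_ns_n}|B_n(u)|/|u|>\epsilon\Big)\le C\epsilon^{-4}K^{-2}.\tag{A.3}$$

### A.2 Proof of Theorem 1

**Part (i).** By Proposition 1, $\mathbb S_n$ converges weakly to $\mathbb S$ on compact sets. We claim that, for every $x$,

$$\lim_{K\to\infty}\limsup_nP\Big(\inf_{|u|\ge K}\mathbb S_n(u)\le x\Big)=0.\tag{A.4}$$

Lemma C.2(ii) handles $|u|>r_ns_n$. On the remaining range we use (A.2) and (A.3). If $\lambda<1$, the quadratic term dominates. If $\lambda=1$ and $|b|<c$, the quadratic term absorbs the quadratic part of the remainder, the term in $V_n$ is $o_p(|u|)$, and the drift $(c-|b|)|u|$ dominates the rest. This proves (A.4).

The process $\mathbb S$ is continuous and tends to infinity as $|u|\to\infty$. A continuous Gaussian process on $\mathbb R$ whose increments all have positive variance has at most one minimizer almost surely (Kim and Pollard, 1990, Lemma 2.6). The argmin continuous mapping theorem gives the joint limit.

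For $m>0$, the variable $\sup_{u\ge0}\{\sigma B(u)-mu\}$ is exponential with rate $2m/\sigma^2$. When $\lambda=1$, $\mathcal D$ is therefore the maximum of independent exponentials with rates $(1\pm b/c)/2$.

**Part (ii).** Put $h=kx/n$ in (A.2) and divide by $k^2/n\to\infty$. By (A.3), $|B_n(u)|\le O_p(1)+\epsilon|u|$ for every $\epsilon>0$. Hence, uniformly over $|h|\le s_n$,

$$\frac n{k^2}\{S(\gamma_0+kx/n)-S(\gamma_0)\}=a^2x^2+c|x|+bx+o_p(1+x^2).$$

The limit is strongly convex, and its minimizer is the stated value. We also obtain

$$n\mathcal D_n(\gamma_0)/k^2\xrightarrow{p}(|b|-c)_+^2/(4a^2),\tag{A.5}$$

which gives divergence when $|b|>c$. When $|b|=c$, the process $\mathbb S$ has no drift on one half-line and is unbounded below. Divergence then follows from convergence on compact sets. ∎

### A.3 Proof of Theorem 2

We treat the sample and grid schemes together. Here $k=O(\sqrt n)$ and $s_n=\tilde O(n^{-1/2})$. By Lemma C.2(ii), it suffices to work on $\operatorname{dist}(\theta)\le s_n$. Let $D=(M_0,G)$, $\phi=\sqrt n((\alpha-\alpha^\circ)',h^2)'$, and

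$$R(\theta)=\sqrt n\{g_0(\theta)-M_0(\alpha-\alpha_0)-Gh^2\}+\mathbb G_w(\theta).$$

By (A.1), $\sqrt n\bar g(\theta)=\nu_v+R_0+D\phi+R(\theta)$, where $R_0=\mathbb G_v(\theta^\bullet)-\mathbb G_w(\theta^\circ)$.

The first part of $R$ is $O(\sqrt ns_n^{3/2})$. By Lemma C.1(a), the second is $O_p(\sqrt ks_n^{3/4})$. Thus $R$ and $R_0$ are $\tilde O_p(n^{-1/8})$. Also, $\phi$ and $(\hat W-I)\nu_v$ are $\tilde O_p(1)$. Up to a term free of $\theta$, the criterion is therefore

$$\|D\phi\|^2+2\phi'D'\hat W\nu_v+2R(\theta)'\nu_v+o_p(1).$$

By (C.2), the first part of $R$ contributes $O_p(\sqrt ns_n^{3/2})$ to $R'\nu_v$. In the double sum $\mathbb G_w(\theta)'\nu_v$, the off-diagonal part is $O_p(\sqrt ks_n^{3/4})$ by Lemma C.1(b). The diagonal part is within $O_p(ks_n^{3/4}/\sqrt n)$ of its mean by Lemma C.1(a). That mean is

$$\overline{vw}\,\big\{E[g_i'M_i(\gamma_0)](\alpha-\alpha_0)+h^2\mathcal E[g_i'J_{it}]\big\}+O(ks_n^{3/2}).$$

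All these errors tend to zero. Together with Lemma C.2(iv), this shows that the criterion equals $\|D\phi\|^2+2\phi'm_n+o_p(1)$ up to a constant, where $m_n=O_p(1)$ and

$$(-\Pi',1)\,m_n=G_\perp'\nu_v+\overline{vw}\,kb_n/(2\sqrt n).$$

The last coordinate of $\phi$ is nonnegative, and it is zero under the restriction $\gamma=\gamma_0$. Hence the distance statistic is

$$\Big(-\frac{G_\perp'\nu_v}{a_n}-\overline{vw}\,\frac{kb_n}{2a_n\sqrt n}\Big)_+^2+o_p(1).\tag{A.6}$$

The summands of $G_\perp'\nu_v$ are $\tilde O(\sqrt{k/n})$, so the Lindeberg theorem completes the proof. ∎

### A.4 Verification of the example

Let $z_i$ be the instrument vector. The error $\Delta\epsilon_{i2}$ has mean zero and is independent of $(z_i,q_{i2})$. Thus $\Omega=\sigma^2Ez_iz_i'$ is diagonal, where $\sigma^2=\operatorname{Var}(\Delta\epsilon_{i2})$. Assumptions G and D follow directly, and $g_0$ vanishes in the rows of the random signs.

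Write the difference between the regression functions at $\theta$ and $\theta_0$ as $p_1(q)+y\,p_2(q)$. Each $p_j$ is piecewise linear with at most three pieces, so $p_j-Ep_j$ has at most five sign changes. If it is orthogonal to $L_1,\dots,L_5$, it vanishes, as one sees by integrating against a polynomial with the same signs.

Suppose that $g_0(\theta)=0$. Since $Ey_{i0}y_{i1}=1/6$, the instruments $y_{i0}L_j$ force $p_2$ to be constant. The instruments $L_j$ then force $p_1$ to be constant, which gives $\gamma=0$ and $p_1=0$. Finally, $E[y_{i0}(y_{i1}-y_{i0})]\ne0$ gives $p_2=0$. Hence $\theta=\theta_0$.

The same argument shows that the Jacobian has full rank. There $p_1$ is linear on either side of zero and has an atom at zero, and we first integrate against a polynomial vanishing at zero. Compactness now gives the lower bound in Assumption L.

We have $J_{i2}=z_i=-J_{i1}$, so $c_n\to\sigma^{-2}$, and the first term of (1) equals $\mu\sigma^{-2}$. The third term is $O(1/k)$, because the signs contribute a constant to $z_i'\Omega^{-1}z_i$ and $Ez_i=0$.

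For the second term, note that $G$ and the three columns of $M_0$ for $q$, $1\{q>0\}$ and $q1\{q>0\}$ are supported on the rows $L_j$. On those rows, the other two columns lie in the span of these three. So $\Pi$ loads only on these three columns. The three functions are orthogonal to $\cos(2\pi q)$, and the second term is zero. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

**Part (i).** Let $U_n=r_n(\hat\gamma-\gamma_0)$. Since $u\sqcap u^\bullet\ge0$, the proof of (A.4) also applies to the grid scheme. Let $\mathcal D_n^{*1}$ and $\mathcal D_n^{*2}$ be two independent bootstrap replicates. By Proposition 1, they converge jointly with $U_n$. Given $U=z$, their limits are independent copies of $\mathcal D^*_{[z]}$.

The function $\Phi$ is continuous because $|\mathbb S_z^*-\mathbb S_{z'}^*|\le2c|z-z'|$. Following Hoeffding (1952),

$$E\big[\{E^*\varphi(\mathcal D_n^*(\gamma_0))-\Phi(U_n)\}^2\big]=E\prod_{j=1}^2\{\varphi(\mathcal D_n^{*j})-\Phi(U_n)\}\to0.\tag{B.1}$$

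If $\lambda=0$, then $\mathcal D^*_{[z]}$ is $\chi_1^2$ for every $z$, and the bootstrap is consistent.

Let $\lambda>0$. On a compact interval, each of $\mathbb S$ and $\mathbb S_0^*$ stays near any given continuous path through the origin with positive probability. If the path is positive at both endpoints, there is also positive probability that the process remains positive outside the interval. It follows that $(U,\mathcal D)$ charges every nonempty open subset of $\mathbb R\times(0,\infty)$.

Next fix $x>0$. Take a path that is nonnegative for $u\le1/2$ and has its minimum slightly below $-x$. Adding $2\lambda c(u\sqcap1)$ lifts it above $-x$. Hence

$$P\big(\mathcal D^*_{[1]}<x<\mathcal D^*_{[0]}\big)>0\quad\text{for every }x>0.\tag{B.2}$$

Pathwise, $\mathcal D^*_{[z]}\le\mathcal D^*_{[0]}$ for all $z$, and $\mathcal D^*_{[z]}\le\mathcal D^*_{[1]}$ for $z\ge1$. For $\varphi=\arctan$ we get $\Phi(1)<\Phi(0)$. So $\Phi(U)$ is nondegenerate, and the bootstrap law has no nonrandom limit.

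**Part (ii).** Let $|\mu|<1$ and $x_\tau=F_{\mu/2}^{-1}(1-\tau)$. The distribution function of $\mathcal D^*_{[0]}$ is $F_{\mu/2}$. By (B.2), there is $x_1<x_\tau$ with $P(\mathcal D^*_{[1]}<x_1)>1-\tau$.

Apply part (i) to continuous approximations of indicator functions. The bootstrap critical value is then at most $x_\tau+o_p(1)$. On $\{U_n\ge1\}$ it is at most $x_1$, except with vanishing probability. Thus

$$\limsup_nP(\gamma_0\in CI^{grid})\le F_\mu(x_\tau)-P(U>1,\ x_1<\mathcal D<x_\tau)<F_\mu(x_\tau).$$

Since $F_\mu(x)=1-2e^{-x/2}\cosh(\mu x/2)+e^{-x}$, we have $F_\mu\le F_{\mu/2}$.

If $1\le|\mu|<2$, drop the nonnegative term $u\sqcap u^\bullet$ from (A.2). The remaining drift $(2c-|b|)|u|$ shows that $\mathcal D_n^*(\gamma_0)=O_p(1)$, while $\mathcal D_n(\gamma_0)$ diverges. If $|\mu|\ge2$, the same lower bound and the rescaling used for (A.5) give

$$n\mathcal D_n^*(\gamma_0)/k^2\le(|b|-2c)^2/(4a^2)+o_p(1),$$

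which is strictly below the limit in (A.5). By Markov's inequality, these bounds carry over to the conditional quantiles. Coverage tends to zero in both cases.

**Part (iii).** In (A.6), $\overline{vw}\to1$. For two independent draws, the variables $G_\perp'\nu_v/a_n$ converge to independent standard normals. Apply (B.1) with a constant $\Phi$. ∎

### B.2 Proof of Theorem 4

**Consistency of $\hat b$.** Note that $s_n/\kappa$ tends to zero at a polynomial rate. By Lemma C.2 and the expansion $g_0(\theta)=M_0(\alpha-\alpha_0)+Gh+O(\operatorname{dist}(\theta)^2)$,

$$\hat G-G=O_p(\kappa)+\tilde O_p\big(\sqrt{k/(n\kappa)}\big)=o_p(1).$$

The same lemma shows that $\hat M-M_0$ and $W_n-I$ are $o_p(1)$. Hence so is $\hat\Pi-\Pi$.

Let $G_i^\kappa=\{d_i(\kappa)-d_i(-\kappa)\}/(2\kappa)$. Counting the individuals with some $q_{it}$ within $s_n$ of $\gamma_0$ or of $\gamma_0\pm\kappa$ gives

$$\frac1n\sum_i\big(\|\hat g_i-g_i\|+\|\hat M_i-M_i(\gamma_0)\|+\kappa\|\hat G_i-G_i^\kappa\|\big)=O_p(\sqrt ks_n).\tag{B.3}$$

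Also $\|\hat G_i\|\le C\sqrt k/\kappa$ and $E\|G_i^\kappa\|\le C\sqrt k$. Therefore

$$\frac1{nk}\sum_i\hat g_i'W_n(\hat G_i-\hat M_i\hat\Pi)=\frac1{nk}\sum_ig_i'\{G_i^\kappa-M_i(\gamma_0)\Pi\}+o_p(1).$$

The average on the right has variance $O(1/(n\kappa))$. Its mean is within $O(\kappa)$ of the first two terms of $b_n/2$.

It remains to show that $(nk)^{-1}\sum_i(\hat g_i'W_n\hat g_i)\hat g_i$ is within $o_p(1)$ of the bounded vector $k^{-1}E[\|g_i\|^2g_i]$. Replacing $\hat g_i$ by $g_i$ costs $O_p(\sqrt ks_n)=o_p(1)$, by (B.3). Replacing $W_n$ by $I$ costs at most $C\|W_n-I\|\,\|n^{-1}\sum_ig_ig_i'\|^{1/2}$. The remaining sampling error is $O_p(\sqrt{k/n})$. Thus $\hat b-b_n=o_p(1)$.

**Part (i).** The tilt replaces $b_n$ in (A.2) by $b_n-\hat b$. Lemma C.2(ii) covers the tilted criterion. The proof of Theorem 1(i) therefore applies with $b=0$.

The resulting distribution function $F$ of $\mathcal D$ is continuous. This is clear for $\lambda\in\{0,1\}$. Otherwise, condition on $B$. By the law of the iterated logarithm, $\mathcal D>0$ and hence $U\ne0$ for every value of $V$. The map $V\mapsto\mathcal D$ is convex with nonzero subgradient $-2(1-\lambda)aU$, so it takes each value at most twice.

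**Part (ii).** With $b=0$, we can write $-\mathbb S(u)=2Y(u)-\sigma^2(u)$, where $Y$ is a centered Gaussian process with variance

$$\sigma^2(u)=(1-\lambda)^2a^2u^2+\lambda c|u|.$$

For $0\le u\le u'$, we have $EY(u)Y(u')\ge\sigma^2(u)$. So on $[0,\infty)$, the process $Y$ has the same variances as $B(\sigma^2(\cdot))$ and covariances at least as large. By Slepian's (1962) inequality, it is no more likely to exceed a given boundary:

$$P\Big(\sup_{u\ge0}\{-\mathbb S(u)\}>x\Big)\le P\Big(\sup_{s\ge0}\{2B(s)-s\}>x\Big)=e^{-x/2}.$$

Adding the same bound for $u\le0$ proves the claim.

**Part (iii).** In the wild scheme, $\overline{w^2}=1$ and $\overline{vw}=0$. By Proposition 1, (A.4) and (B.1), the bootstrap distribution function converges in probability to $F$. The convergence is uniform because $F$ is continuous. Hence $F(\hat x(\gamma_0))\xrightarrow{p}1-\tau$.

By part (ii), $F(2\log(2/\tau))\ge1-\tau$, so taking the minimum with $2\log(2/\tau)$ does not change this limit. The coverage statement follows because $F(\mathcal D_n^\dagger(\gamma_0))$ is asymptotically uniform.

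Every $\gamma\in CI^\dagger$ satisfies $S_n^\dagger(\gamma)-S_n^\dagger(\gamma_0)\le2\log(2/\tau)$. The last statement follows from (A.4) for the tilted criterion. ∎

## C Auxiliary Lemmas and Proof of Proposition 1

**Lemma C.1.** *Let $(X_i,Y_i,q_i,\check q_i)$ be independent across $i$, with $X_i$ and $Y_i$ bounded vectors. For intervals $\mathcal I$ and $\mathcal J$, let $X_i(\mathcal I)$ and $Y_i(\mathcal J)$ be the centered versions of $X_i1\{q_i\in\mathcal I\}$ and $Y_i1\{\check q_i\in\mathcal J\}$. With suprema over subintervals of $\mathcal I_0$ and $\mathcal J_0$, and an absolute constant $C$,*

$$\text{(a)}\quad E\sup\Big\|\sum_iX_i(\mathcal I)\Big\|^{2m}\le C\,E\Big(\sum_i\|X_i\|^21\{q_i\in\mathcal I_0\}\Big)^m,\qquad m=1,2,$$

$$\text{(b)}\quad E\sup\Big(\sum_{i\ne j}X_i(\mathcal I)'Y_j(\mathcal J)\Big)^2\le C\sum_{i\ne j}E\big[(X_i'Y_j)^21\{q_i\in\mathcal I_0,\check q_j\in\mathcal J_0\}\big].$$

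*Proof.* For (a), symmetrize with random signs, condition on the data, and order the terms by $q_i$. A sum over an interval is a difference of two partial sums. Lévy's inequality, which holds in any normed space, bounds the moments of the largest partial sum by those of the full sum. Computing the second and fourth moments of the full sum gives (a).

For (b), we use the decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1). It bounds the moments of a norm of an off-diagonal double sum, up to a constant, by those of the sum whose second index runs over an independent copy of the data. Now symmetrize each copy and apply Lévy's inequality to each index in turn. The second moment of the remaining bilinear form in independent signs is the sum of its squared coefficients. ∎

We apply this lemma as follows. Each of $g_i$, $d_i(h)$ and the columns of $M_i(\gamma)$ is a finite sum of terms $X_i1\{q_{it}\in\mathcal I\}$, where $X_i$ is $Z_i$ times a bounded vector. Let $|\mathcal I|$ be the smaller of one and the length of $\mathcal I$. Assumptions G and D give

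$$E\big[\|X_i\|^21\{q_{it}\in\mathcal I\}\big]\le Ck|\mathcal I|,\qquad\big\|E[X_iX_i'1\{q_{it}\in\mathcal I\}]\big\|\le C|\mathcal I|.\tag{C.1}$$

For two such terms, each summand in (b) is at most $Ck|\mathcal I_0||\mathcal J_0|$. In $d_i(h)$ the interval has length $|h|$, and at a kink the bounded vector is $O(|h|)$ on it. Bounds at a single scale are made uniform over $O(\log n)$ dyadic scales by Markov's inequality and a union bound, at the cost of a logarithmic factor.

We need two more bounds. For a nonrandom absolutely continuous curve $f$ with $f(0)=0$,

$$E\sup_{|h|\le s}|\nu_v'f(h)|\le\int_{-s}^sE|\nu_v'\dot f(h)|\,dh\le C\int_{-s}^s\|\dot f(h)\|\,dh.\tag{C.2}$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centered symmetric $k\times k$ matrices $A_i$ with $\|A_i\|\le R$ and $\|\sum EA_i^2\|\le\sigma^2$. It states that $P(\|\sum A_i\|\ge x)\le2k\exp\{-x^2/(2\sigma^2+2Rx/3)\}$. So if the $Y_i$ are i.i.d. and positive semidefinite, with $\|Y_i\|\le Ck$ and $\|EY_i\|\le s$, then

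$$\frac1n\sum_iw_i(Y_i-EY_i)=\tilde O_p(\sqrt{s\rho}+\rho).\tag{C.3}$$

**Lemma C.2.** *In each scheme, at a jump or at a kink, the following hold.*

*(i) $\sup_\gamma\|\mathbb M_w(\gamma)\|=O_p(\sqrt k)$. With $s=\max\{\rho,\operatorname{dist}(\theta)\}$, we have $\mathbb G_w(\theta)=\tilde O_p(\sqrt{ks})$ uniformly in $\theta$. The same bounds hold for the weights $v$.*

*(ii) The first-step estimator, the second-step estimator, and the second-step estimator restricted to $\gamma=\gamma_0$ satisfy $\operatorname{dist}=\tilde O_p(\rho)$. At a jump, if $K_n=O_p(1)$, then $h=\tilde O_p(\rho)$ uniformly over all $\gamma$ with $S(\gamma)-S(\gamma_0)\le K_n(1+k|h|)$.*

*(iii) $\mathbb H_w=\tilde O_p(\sqrt\rho)$ and $\hat W=I-\mathbb H_w+\tilde O_p(\rho)$.*

*(iv) For nonrandom $f$ with $\|f\|\le C$,*

$$f'\hat W\nu_v=f'\nu_v-\overline{vw}\,n^{-1/2}E[\|g_i\|^2g_i'f]+\tilde O_p(\varepsilon_n).$$

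*Proof.* Part (i) follows from Lemma C.1(a) and (C.1).

*From a weight to a rate.* Let $W_1$ be nonrandom with bounded norm. By (C.2), $\sqrt n\nu_v'W_1g_0(\theta)=\tilde O_p(\sqrt ns)$. In $\nu_v'W_1\mathbb G_w(\theta)$, the off-diagonal part is $\tilde O_p(\sqrt{ks})$ by Lemma C.1(b). The diagonal part is $\tilde O_p(ks)$, as we see by taking absolute values. Since $r_ns\ge1$, it follows that $\nu_v'W_1X(\theta)=\tilde O_p(r_ns)$.

By (i) and Assumption L,

$$X(\theta)=\tilde O_p(\sqrt ns),\qquad\|X(\theta)\|^2\ge n\operatorname{dist}(\theta)^2/C-\tilde O_p(ks).$$

Suppose that $\theta^\circ$ and $\theta^\bullet$ have $\operatorname{dist}=\tilde O_p(\rho)$. Suppose also that a weight $W$ has eigenvalues in $[1/C,C]$ with probability tending to one, and that $(W-W_1)\nu_v=\tilde O_p(\Lambda)$. Then (A.1) gives, uniformly in $\theta$,

$$\begin{aligned}n\|\bar g(\theta)\|_W^2-n\|\bar g(\theta_0)\|_W^2&=\|X(\theta)\|_W^2+2\nu_v'W_1X(\theta)+\tilde O_p(\Lambda)\|X(\theta)\|\\&\ge n\operatorname{dist}(\theta)^2/C-\tilde O_p(r_ns).\end{aligned}$$

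Hence every $\theta$ at which the left side is at most $O_p(r_ns)$ has $\operatorname{dist}(\theta)=\tilde O_p(\rho)$. This covers all the points in (ii).

*From a rate to a weight.* The bound on $\mathbb H_w$ is (C.3). The matrix $\hat W^{-1}$ is the $w$-weighted covariance of $\check g_i=g_i(\theta^1)-g_i(\theta^2)+g_i(\theta^3)$, where each $\theta^j$ is $\theta_0$ or an earlier estimator. Suppose that these points have $\operatorname{dist}\le s$ for a nonrandom $s=\tilde O(\rho)$. Then

$$\pm(\check g_i\check g_i'-g_ig_i')\preceq C\omega_iZ_iZ_i'.$$

At a jump we may take $\omega_i=s+\sum_t1\{|q_{it}-\gamma_0|\le s\}$. At a kink we may take $\omega_i=s+\sqrt s\sum_t1\{|q_{it}-\gamma_0|\le\sqrt s\}$.

In both cases $\|E\omega_iZ_iZ_i'\|\le Cs$, so the weighted average of these bounds is $\tilde O_p(\rho)$ by (C.3). By (i), the weighted mean of $\check g_i$ is $\tilde O_p(\sqrt\rho)$. Hence $\hat W^{-1}=I+\mathbb H_w+\tilde O_p(\rho)$, and inversion gives (iii). In particular, $(\hat W-I)\nu_v=\tilde O_p(\Lambda)$.

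Apply these two implications to the first step, the weight, and the second step of the sample, in that order. Then do the same for the bootstraps. This proves (ii) and (iii).

*Part (iv).* By (iii), it suffices to consider

$$f'\mathbb H_w\nu_v=n^{-3/2}\sum_{i,j}w_iv_j(g_ig_i'f-f)'g_j.$$

The off-diagonal part has second moment $O(k/n)$. The diagonal part has mean $\overline{vw}\,n^{-1/2}E[\|g_i\|^2g_i'f]$ and variance $O(k^2/n^2)$. ∎

From now on the model is discontinuous. We separate the observations near the threshold from the others. Let $\iota_i$ indicate that $|q_{it}-\gamma_0|\le s_n$ for some $t$. Draw $g_i^\sharp$ independently from the law of $g_i$ given $\iota_i=0$, and set

$$\tilde g_i=(1-\iota_i)g_i+\iota_ig_i^\sharp-Eg_i^\sharp.$$

The law of $\tilde g_i$ is the same given $\iota_i=0$ as it is given $\iota_i=1$ and the data of individual $i$. So the $\tilde g_i$ are independent of the processes $\{d_i(h):|h|\le s_n\}$. Define $\tilde\nu_v$ and $\tilde{\mathbb H}_w$ with $\tilde g_i$ in place of $g_i$. By (C.1),

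$$\|Eg_i^\sharp\|+\|E\tilde g_i\tilde g_i'-I\|+\|E(g_i-\tilde g_i)(g_i-\tilde g_i)'\|\le Cs_n.\tag{C.4}$$

Let $\ell=\ell(h)=1+nh^2+r_n|h|$, which is $\tilde O(\Lambda^2)$ for $|h|\le s_n$. We write $\simeq$ for equality up to $\tilde O_p(\varepsilon_n)\ell(h)$, uniformly over $|h|,|h'|\le s_n$.

**Lemma C.3.** *Uniformly over $|h|,|h'|\le s_n$:*

*(i) $\zeta_w(h)=\tilde O_p(\sqrt\ell)$. If the vector $f$ is a function of $(\tilde g_i)_{i\le n}$, then $f'\zeta_w(h)=\tilde O_p(\|f\|\sqrt\rho)$. The same bounds hold for $\zeta_v$.*

*(ii) $\zeta_v(h')'\zeta_w(h)\simeq\overline{vw}\,kc_n(h\sqcap h')$ and $\|\zeta_w(h)\|^2\simeq\overline{w^2}\,kc_n|h|$.*

*(iii) $\zeta_w(h)'\hat W\nu_v\simeq\zeta_w(h)'\tilde\nu_v+\overline{vw}\,h\,\mathcal E[g_i'J_{it}]$.*

*Proof.* We work on $|h|\le s$ for the dyadic scales $s=\min(2^j/r_n,s_n)$, $j\ge0$. For the smallest such $s\ge|h|$, we have $ks\le2\ell$. Part (i) is Lemma C.1(a), applied conditionally on $f$ for the second bound.

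For (ii), the off-diagonal part of the double sum is $\tilde O_p(\sqrt{ks_ns})\simeq0$ by Lemma C.1(b). In the diagonal part, consider the terms that contain $Ed_i$ or that pair two different periods. By the density bounds, they are dominated by a variable with mean $O(ks_ns)$, so they are negligible. What remains is

$$\frac1n\sum_iv_iw_i\sum_t\|J_{it}\|^2\chi_{it}(h)\chi_{it}(h').$$

The product $\chi_{it}(h)\chi_{it}(h')$ is the indicator of an interval of length $h\sqcap h'$ with endpoint $\gamma_0$. So the display has mean $\overline{vw}\,kc_n(h\sqcap h')+O(kh^2)$. By Lemma C.1(a), it deviates from its mean by $\tilde O_p(k\sqrt{s/n})\simeq0$. The second statement is the case $v=w$ and $h'=h$.

For (iii), (C.3) and (C.4) give $\mathbb H_w-\tilde{\mathbb H}_w=\tilde O_p(\rho)$ and $\nu_v-\tilde\nu_v=\tilde O_p(\Lambda)$. With Lemma C.2(iii),

$$\hat W\nu_v=\tilde\nu_v+(\nu_v-\tilde\nu_v)-\tilde{\mathbb H}_w\tilde\nu_v+\tilde O_p(\varepsilon_n).$$

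The vector $\tilde{\mathbb H}_w\tilde\nu_v$ is $\tilde O_p(\Lambda)$, so its product with $\zeta_w(h)$ is $\tilde O_p(\varepsilon_n)$ by (i).

In $\zeta_w(h)'(\nu_v-\tilde\nu_v)$, the off-diagonal part is $\tilde O_p(\sqrt{ks_ns})$ by Lemma C.1(b) and (C.4). The diagonal part is within $\tilde O_p(k\sqrt{s/n})$ of its mean. Since $\tilde g_i$ is centered and independent of $d_i(h)$, that mean is

$$\overline{vw}\,E[g_i'd_i(h)]=\overline{vw}\,h\,\mathcal E[g_i'J_{it}]+O(kh^2).\qquad∎$$

### Proof of Proposition 1

**Profiling.** Define

$$y=\nu_v+\mathbb G_v(\theta^\bullet),\quad\bar M=M_0+n^{-1/2}\mathbb M_w(\gamma_0),\quad\Delta(h)=\frac1{\sqrt n}\sum_iw_i\{M_i(\gamma_0+h)-M_i(\gamma_0)\}.$$

With $\phi=\sqrt n(\alpha-\alpha^\circ)$, we have exactly

$$\sqrt n\bar g(\theta)=y+\bar M\phi+\Delta(h)\alpha.$$

As in Lemma C.3(i), $\Delta(h)=\tilde O_p(\sqrt\ell)$. Let $\xi=\sqrt nhG+\zeta_w(h)$. Whenever $\phi=\tilde O_p(\Lambda)$, we have $\Delta(h)\alpha=\xi+\tilde O_p(\rho\sqrt\ell)$, and the whole moment vector is $\tilde O_p(\sqrt k)$. For such $\phi$,

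$$n\|\bar g(\theta)\|^2_{\hat W}\simeq\|y+\bar M\phi+\xi\|_{\hat W}^2.$$

Both sides are least squares criteria in $\phi$. Their design matrices are $M_0+\tilde O_p(\sqrt\rho)$, and their constant vectors are $\nu_v+\tilde O_p(\Lambda)$. Since $M_0'\nu_v=O_p(1)$ and $\hat W=I+\tilde O_p(\sqrt\rho)$, both minimizers are $\tilde O_p(\Lambda)$. In particular, the constraint $\alpha\in A$ is slack with probability tending to one. The same calculation gives $\bar M'\psi=\tilde O_p(\Lambda)$, where $\psi=\hat Wy$.

Let $\xi_\perp$ be the residual from the $\hat W$-weighted regression of $\xi$ on $\bar M$. Minimizing over $\phi$ yields

$$S(\gamma_0+h)-S(\gamma_0)\simeq\|\xi_\perp\|^2_{\hat W}+2\xi_\perp'\psi.$$

By Lemma C.3(i), the regression coefficient is $\sqrt nh\Pi+\tilde O_p(\sqrt{\rho\ell})$. Hence

$$\xi_\perp=\sqrt nhG_\perp+\zeta_w(h)-h\,\mathbb M_w(\gamma_0)\Pi+\bar M\,\tilde O_p(\sqrt{\rho\ell}).\tag{C.5}$$

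**Expansion.** The last two terms of (C.5) are $\tilde O_p(\sqrt{\rho\ell})$. By Lemma C.3(i) and (ii),

$$\|\xi_\perp\|_{\hat W}^2\simeq na_n^2h^2+\overline{w^2}\,kc_n|h|.$$

Put $h^\bullet=\gamma^\bullet-\gamma_0$. By Lemma C.2, $\psi=\hat W\nu_v+\zeta_v(h^\bullet)+\tilde O_p(\varepsilon_n)$ and $\psi-\nu_v=\tilde O_p(\Lambda)$. The products of $\psi$ with the first three terms of (C.5) are given by

$$\begin{aligned}\sqrt nh\,G_\perp'\psi&\simeq\sqrt nh\,G_\perp'\tilde\nu_v-\overline{vw}\,h\,E[\|g_i\|^2g_i'G_\perp],\\\zeta_w(h)'\psi&\simeq\zeta_w(h)'\tilde\nu_v+\overline{vw}\,\{h\,\mathcal E[g_i'J_{it}]+kc_n(h\sqcap h^\bullet)\},\\h\,\psi'\mathbb M_w(\gamma_0)\Pi&\simeq\overline{vw}\,h\,E[g_i'M_i(\gamma_0)]\Pi.\end{aligned}$$

The first line uses Lemma C.2(iv), Lemma C.3(i) and (C.4). The second uses Lemma C.3. For the third, a variance calculation gives $\nu_v'\mathbb M_w(\gamma_0)=\overline{vw}\,E[g_i'M_i(\gamma_0)]+O_p(\sqrt k)$, and we use $|h|\sqrt k\Lambda\le\varepsilon_n\sqrt\ell$. The fourth term of (C.5) contributes $\tilde O_p(\Lambda\sqrt{\rho\ell})\simeq0$.

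Collecting terms and using (1) proves (A.2), with

$$V_n=G_\perp'\tilde\nu_v/a_n,\qquad B_n(u)=\tilde\nu_v'\zeta_w(u/r_n).$$

**Tightness.** For nonrandom $f$, we have $E(f'\tilde\nu_v)^4\le C(1+k/n)\|f\|^4$. Apply Lemma C.1(a) with $m=2$ conditionally on $\tilde\nu_v$, and then integrate over $\tilde\nu_v$ using independence. For $u$ and $u'$ ranging over an interval of length $L$, this gives

$$E\sup|B_n(u)-B_n(u')|^4\le Ck^2\Big\{\frac{L^2}{r_n^2}+\frac L{nr_n}\Big\}\le C\Big(L^2+\frac{Lk}n\Big).$$

A union bound over short intervals gives asymptotic equicontinuity. A union bound over the ranges $2^jK\le|u|\le2^{j+1}K$ gives (A.3).

**Finite-dimensional distributions.** Given the $\tilde g_i$, each $B_n(u)$ is a sum of independent centered terms. Their fourth moments sum to $O_p(k^2/(nr_n))=o_p(1)$.

Take weights $(v,w)$ and $(\check v,\check w)$ from the same or different draws. The conditional covariance of the corresponding processes at $u$ and $u'$ is $\overline{w\check w}\,\tilde\nu_v'\Sigma\tilde\nu_{\check v}$, where

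$$\Sigma=\operatorname{Cov}\big(d_i(u/r_n),d_i(u'/r_n)\big),\qquad\|\Sigma\|\le C/r_n,\qquad\operatorname{tr}\Sigma\to\lambda c\,(u\sqcap u').$$

By (C.4), $\tilde\nu_v'\Sigma\tilde\nu_{\check v}$ has mean $\overline{v\check v}\operatorname{tr}\Sigma+o(1)$. Its variance is at most $C\|\Sigma\|^2(k+k^2/n)\to0$. Recall that $\overline{v\check v}$ tends to one for the same draw and to zero otherwise.

The conditional Lyapunov theorem now gives independent Brownian limits with the stated variances. This conditional limit law is nonrandom, so the limits are independent of the variables $V_n$, which are functions of the $\tilde g_i$. Those variables converge to independent standard normals by the Lindeberg theorem. ∎
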